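\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\K}{\mathcal{K}}

\title{On the exact worst-case error of the alternating randomized block Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The alternating randomized block Kaczmarz (ARBK) method solves a consistent matrix equation $AXB=F$ by coupling two block Kaczmarz iterations, with one-step convergence factors $a$ and $b$. Its known error bound has a prefactor that grows with the condition numbers of $B$ and of its blocks. We replace this bound by the exact worst-case mean square error, for all $a$, $b$ and every iteration number $k$. For $k\geq 1/(1-\max\{a,b\})$, the worst-case ratio to the initial squared error is $b^k+(1-b)\sum_{\ell=1}^k a^\ell b^{k-\ell}$. For smaller $k$ it is the maximum of an explicit polynomial in two variables. This maximum exceeds the same expression by a factor of at most $5/4$, and the constant is optimal. We also determine the exact exponential rate on each fixed equation.
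\end{abstract}

\section{Introduction}
Tensor-product surface fitting and image restoration lead to linear matrix equations
\begin{equation}\label{eq:main}
AXB=F,
\end{equation}
where $A\in\mathbb{R}^{m\times n}$, $B\in\mathbb{R}^{p\times q}$ and $F\in\mathbb{R}^{m\times q}$ are given. Throughout, \eqref{eq:main} is consistent and $A$ and $B$ are nonzero. Their shapes and ranks are arbitrary.

Several extensions of the randomized Kaczmarz method \cite{SV} and of its block form \cite{NT} are available for \eqref{eq:main}. They fall into two groups.
\begin{itemize}
\item[$\diamond$] Some update $X$ alone. Examples are the global randomized block Kaczmarz (GRBK) method \cite{NZ}, sketch-and-project methods \cite{BGLLW}, and greedy or momentum methods \cite{WLQH,WZTm}. Their rate bounds typically involve the product of a spectral gap of $A$ and one of $B$.
\item[$\diamond$] Others alternate between $AY=F$ and $XB=Y$, so that only the smaller gap governs the rate. The CME-RK method of Xing, Bao and Li \cite{XBL} uses one row and one column per step. The ARBK method of Wu, Zhou and Tian \cite{WZT} uses blocks.
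\end{itemize}

For the second group, the best estimates that we know are those of \cite{WZT,XBL}. They bound the relative mean square error after $k$ steps by
\begin{equation}\label{eq:old}
b^k+c\sum_{\ell=1}^k a^\ell b^{k-\ell},
\end{equation}
where $a$ and $b$ are the convergence factors of the two subproblems and $c\geq\kappa^2(B)(1-b)$. The proofs treat the error in $Y$ as noise in the second subproblem. The same argument is used for the randomized extended Kaczmarz method \cite{Du,ZF} and for factorized systems \cite{MNR}, and Du \cite{Du} noted that it loses nothing when all nonzero singular values coincide. For ill-conditioned $B$, however, \eqref{eq:old} allows the error to grow by an arbitrarily large factor before it decays. The recent condition-free bounds of Derezi\'nski and Dong \cite{DD} concern the residual of a single Kaczmarz iteration and do not address this coupling.

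In this work we compute the smallest bound $W_k(a,b)$ that is valid for all equations with given factors $a$ and $b$. Put $\rho=\max\{a,b\}$ and
\begin{equation}\label{eq:f}
f_k=b^k+(1-b)\sum_{\ell=1}^k a^\ell b^{k-\ell}.
\end{equation}
We prove that
\[
f_k\leq W_k\leq f_k+\tfrac14\rho^k\leq\tfrac54 f_k\quad(k\geq0),
\qquad
W_k=f_k\quad\Big(k\geq\frac1{1-\rho}\Big).
\]
Thus the constant $c$ in \eqref{eq:old} can be lowered to $1-b$ after an initial phase. The mean square error can indeed rise above its initial value, but by at most $25\%$, and this is sharp. The proof keeps a negative term in the error recursion which the earlier argument discards, and which offsets the large coefficient $c$.

Section \ref{sec:method} recalls the method and defines $W_k$. Section \ref{sec:conv} proves the upper bound, its optimality, and the exact rate on a fixed equation. Section \ref{sec:ex} gives two examples, and Section \ref{sec:concl} concludes.

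We write $M^\dag$, $\|M\|_2$ and $\|M\|_F$ for the pseudoinverse, spectral norm and Frobenius norm of $M$. Its extreme nonzero singular values are $\sigma_{\max}(M)$ and $\sigma_{\min}(M)$, and $\kappa(M)$ is their ratio. Row and column submatrices are $M_{U,:}$ and $M_{:,V}$. For a formal power series $G$ in $\zeta$, the coefficient of $\zeta^k$ is $[\zeta^k]G$, and $G\preceq \widetilde G$ means coefficientwise inequality. Such an inequality may be multiplied by any series $\succeq0$. We set $0^0=1$ and $g_x=(1-x\zeta)^{-1}$, so that $g_x-g_y=(x-y)\zeta g_xg_y$.

\section{The ARBK method}\label{sec:method}
This section states the iteration and the known bound, rewrites the error in terms of random projections, and introduces the new bound.

\subsection{The iteration and its known bound}
Choose any $X^{(0)}$ and set $Y^{(0)}=X^{(0)}B$. For $k=1,2,\ldots$, the method draws a row index set $U_k$ and a column index set $V_k$ and computes
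\begin{align*}
Y^{(k)}&=Y^{(k-1)}+A_{U_k,:}^\dag\big(F_{U_k,:}-A_{U_k,:}Y^{(k-1)}\big),\\
X^{(k)}&=X^{(k-1)}+\big(Y^{(k)}_{:,V_k}-X^{(k-1)}B_{:,V_k}\big)B_{:,V_k}^\dag .
\end{align*}
We assume only that $(U_k)$ and $(V_k)$ are independent i.i.d.\ sequences and that each row and column is selected with positive probability.

In \cite{WZT}, $U_k$ is uniform on a partition of the rows into $s$ blocks, and the eigenvalues of each $A_{U,:}A_{U,:}^T$ lie in $[\alpha_A,\beta_A]$. This is called an $(s,\alpha_A,\beta_A)$ paving \cite{NT}. Likewise, $V_k$ is uniform on a $(t,\alpha_B,\beta_B)$ paving of the columns of $B$. If the partitions are random, we condition on them.

\begin{theorem}[{\cite[Section 3]{WZT}}]\label{thm:old}
For uniform sampling from pavings, let
\[
\widehat\gamma=1-\frac{\sigma_{\min}^2(A)}{s\beta_A},\qquad
\widetilde\gamma=1-\frac{\sigma_{\min}^2(B)}{t\beta_B},\qquad
c=\frac{\sigma_{\max}^2(B)}{t\alpha_B}.
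\]
If $X^{(0)}=A^\dag AX^{(0)}BB^\dag$ and $X^*=A^\dag FB^\dag$, then
\[
E\big[\|X^{(k)}-X^*\|_F^2\big]\leq
\Big(\widetilde\gamma^k+c\sum_{\ell=1}^k\widehat\gamma^\ell\widetilde\gamma^{k-\ell}\Big)\|X^{(0)}-X^*\|_F^2 .
\]
\end{theorem}

\subsection{The error recursion}
For general $X^{(0)}$, let
\[
X^*=A^\dag FB^\dag+X^{(0)}-A^\dag AX^{(0)}BB^\dag ,
\]
the solution nearest to $X^{(0)}$. It agrees with the $X^*$ of Theorem \ref{thm:old} under the hypothesis made there. Put $D_k=X^{(k)}-X^*$ and introduce the orthogonal projections $P_k=A_{U_k,:}^\dag A_{U_k,:}$ and $Q_k=B_{:,V_k}B_{:,V_k}^\dag$. Since $F=AX^*B$, induction gives $Y^{(k)}-X^*B=Z_kB$, where
\begin{equation}\label{eq:rec}
Z_0=D_0,\qquad Z_k=(I-P_k)Z_{k-1},\qquad D_k=D_{k-1}(I-Q_k)+Z_kQ_k .
\end{equation}
The last two terms are orthogonal, so that, as in \cite{WZT,XBL},
\begin{equation}\label{eq:pyth}
\|D_k\|_F^2=\|D_{k-1}(I-Q_k)\|_F^2+\|Z_kQ_k\|_F^2 .
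\end{equation}

The columns of $D_k$ and $Z_k$ lie in the range of $A^T$, and their rows lie in the range of $B$. We express \eqref{eq:rec} in orthonormal bases of these two spaces, and so assume from now on that $A$ has rank $n$ and $B$ has rank $p$. Then
\[
H_A=I-E[P_1]\quad\mbox{and}\quad H_B=I-E[Q_1]
\]
are symmetric with spectra in $[0,1)$. Fix orthonormal eigenbases with $H_Au_i=x_iu_i$ and $H_Bv_j=y_jv_j$.

\begin{definition}
Let $0<a,b<1$. An equation together with its sampling rules has type $(a,b)$ if $\|H_A\|_2\leq a$ and $\|H_B\|_2\leq b$.
\end{definition}

\begin{remark}\label{rem:type}\rm
Measuring a sampling rule by its expected projection follows Gower and Richt\'arik \cite{GR}. For a paving, $A_{U,:}^\dag A_{U,:}-A_{U,:}^TA_{U,:}/\beta_A$ is positive semidefinite, and averaging over $U$ gives $\|H_A\|_2\leq\widehat\gamma$. Hence the setting of Theorem \ref{thm:old} has type $(\widehat\gamma,\widetilde\gamma)$. The CME-RK method samples single rows and columns in proportion to their squared norms. It has type $(a,b)$ with $a=1-\sigma_{\min}^2(A)/\|A\|_F^2$ and $b=1-\sigma_{\min}^2(B)/\|B\|_F^2$. If a factor is zero, the upper bounds below follow by taking a limit.
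\end{remark}

\subsection{The worst-case function}
The sequence \eqref{eq:f} has generating function
\begin{equation}\label{eq:fgen}
f=g_b+a(1-b)\zeta g_ag_b=g_1\big(1-(1-a)(1-b)\zeta g_ag_b\big).
\end{equation}
Therefore $f_k=\Pr(\tau_a+\tau_b-1>k)$, where $\tau_a,\tau_b\geq1$ are independent geometric variables with $\Pr(\tau_a>k)=a^k$ and $\Pr(\tau_b>k)=b^k$. In particular, $f_k$ is symmetric and nondecreasing in $a$ and $b$, and
\begin{equation}\label{eq:fbounds}
\rho^k\leq f_k\leq\big(1+k(1-\rho)\big)\rho^k\leq1 .
\end{equation}

\begin{definition}\label{def:W}
For $0\leq x\leq a$ and $0\leq y\leq b$, let
\begin{gather*}
\varphi=(a-x)g_{x^2},\qquad \psi=(b-y)g_{y^2},\qquad
\omega=x(1-x)y^2(1-y)\zeta^2g_{xy}g_{ay},\\
\pi_1=g_a\big(1-a+(1-\zeta)\varphi\big),\qquad
\pi_2=g_b\big(1-b+(1-\zeta)\psi\big),
\end{gather*}
and
\begin{equation}\label{eq:Phi}
\Phi(x,y)=\sum_{k\geq0}\Phi_k(x,y)\zeta^k=g_1(1-\zeta\pi_1\pi_2)+2\zeta\varphi\psi\omega g_b .
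\end{equation}
We define $W_k=W_k(a,b)=\max\{\Phi_k(x,y):0\leq x\leq a,\ 0\leq y\leq b\}$.
\end{definition}

Each $\Phi_k$ is a polynomial in $x,y,a,b$, and $\Phi_k(a,b)=f_k$.

\section{Convergence analysis of the ARBK method}\label{sec:conv}
Four lemmas precede the main theorem. They use the following quadratic form. Given $y\in[0,b]$ and a sequence $z=(z_k)_{k\geq0}$ of vectors or scalars, define $\K_k=\K_k^y(z)$ by $m_0=z_0$, $\K_0=\|z_0\|^2$ and
\begin{equation}\label{eq:K}
\begin{aligned}
m_k&=ym_{k-1}+(1-y)z_k,\\
\K_k&=b\K_{k-1}-(b-y)\|m_{k-1}\|^2+(1-y)\|z_k\|^2 .
\end{aligned}
\end{equation}
The form $\K_k^y$ is additive over the coordinates of $z$ in any orthonormal basis. The first lemma averages over the column blocks.

\begin{lemma}\label{lem:col}
Assume type $(a,b)$. Let $M_k=E[D_k\mid P_1,P_2,\ldots]$, and let $Zv_j$ denote the sequence $(Z_kv_j)_{k\geq0}$. Then
\[
E\big[\|D_k\|_F^2\big]=\sum_jE\big[\K_k^{y_j}(Zv_j)\big]
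-\sum_j(b-y_j)\sum_{\ell=0}^{k-1}b^{k-1-\ell}E\big[\|(D_\ell-M_\ell)v_j\|^2\big].
\]
\end{lemma}

\begin{proof}
The projection $Q_k$ is independent of $(D_{k-1},Z_k)$. Hence \eqref{eq:pyth} gives
\begin{align*}
E\big[\|D_k\|_F^2\big]
&=\sum_jy_jE\big[\|D_{k-1}v_j\|^2\big]+\sum_j(1-y_j)E\big[\|Z_kv_j\|^2\big]\\
&=bE\big[\|D_{k-1}\|_F^2\big]-\sum_j(b-y_j)E\big[\|D_{k-1}v_j\|^2\big]
+\sum_j(1-y_j)E\big[\|Z_kv_j\|^2\big].
\end{align*}
Conditional expectation is an orthogonal projection, so
\[
E\big[\|D_{k-1}v_j\|^2\big]=E\big[\|M_{k-1}v_j\|^2\big]+E\big[\|(D_{k-1}-M_{k-1})v_j\|^2\big].
\]
By \eqref{eq:rec}, $M_0=Z_0$ and $M_kv_j=y_jM_{k-1}v_j+(1-y_j)Z_kv_j$. Thus $M_kv_j$ is the vector $m_k$ that \eqref{eq:K} associates with $Zv_j$. The claim follows by induction on $k$.
\end{proof}

We next evaluate $\K^y_k$ on geometric sequences, with $y$ fixed. Let $z^{x,\ell}$ be the scalar sequence that equals $0$ for $k<\ell$ and $x^{k-\ell}$ for $k\geq\ell$. Since \eqref{eq:K} has constant coefficients, there are series $K_x^0$ and $K_x$ with
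\[
\sum_k\K_k^y(z^{x,0})\zeta^k=K_x^0,\qquad
\sum_k\K_k^y(z^{x,\ell})\zeta^k=\zeta^\ell K_x\quad(\ell\geq1).
\]
Put
\[
J_x=x(1-x)\zeta g_{x^2},\qquad L_x=\frac{K_x}{1-J_x},\qquad \Delta_x=(1-J_x)L_a-K_x ,
\]
and note that $1-J_x=g_{x^2}/g_x$ and $\Delta_a=0$. The next inequality says that a fluctuation of the first iteration does most harm when it lies in the slowest admissible eigenspace.

\begin{lemma}\label{lem:comp}
For $0\leq x\leq a$ and $0\leq y\leq b$ we have $\Delta_x\succeq0$.
\end{lemma}

\begin{proof}
For $z^{x,\ell}$ with $\ell\geq1$ we have $m_{\ell+k}=(1-y)h_k$, where $h_k=\sum_{i=0}^kx^iy^{k-i}$. Summing geometric series gives
\[
\sum_kh_k^2\zeta^k=(1+xy\zeta)g_{x^2}g_{xy}g_{y^2}=(2g_{xy}-1)g_{x^2}g_{y^2}.
\]
By \eqref{eq:K},
\[
K_x=(1-y)g_bg_{x^2}\big(1-(1-y)\zeta\psi(2g_{xy}-1)\big),
\]
and $L_x$ is the same expression with $g_x$ in place of $g_{x^2}$. From $(1-y^2\zeta)\psi=b-y$ we obtain
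\begin{equation}\label{eq:pi2}
\pi_2=(1-y)g_b\big(1-(1+y)\zeta\psi\big)=(1-y)g_{y^2}\big(1+y(1-b)\zeta g_b\big).
\end{equation}
The first of these forms and the identity $(1-y)g_xg_{xy}=g_x-yg_{xy}$ yield
\[
L_x=\pi_2g_x+2y(1-y)\zeta\psi g_bg_{xy}.
\]
Consequently,
\begin{equation}\label{eq:Ldiff}
L_a-L_x=(a-x)\zeta\big(\pi_2g_ag_x+2y^2(1-y)\zeta\psi g_bg_{ay}g_{xy}\big).
\end{equation}
Multiply by $1-J_x=g_{x^2}/g_x$. The second form in \eqref{eq:pi2} and $g_b/g_x=1+(b-x)\zeta g_b$ give $\Delta_x=(a-x)(1-y)\zeta g_{x^2}g_{y^2}G$, where
\[
G=g_a+y(1-b)\zeta g_ag_b+2y^2(b-y)\zeta g_{ay}g_{xy}\big(1+(b-x)\zeta g_b\big).
\]
If $x\leq b$, every term is nonnegative. Otherwise $b<x\leq a$, and
\[
(b-y)\zeta g_{ay}g_{xy}\preceq(a-ay)\zeta g_{ay}g_a=g_a-g_{ay}\preceq g_a .
\]
Since $y(1-b)\geq y^2(a-b)$, we conclude that
\[
G\succeq g_a+\big(y(1-b)-2y^2(a-b)\big)\zeta g_ag_b\succeq g_a-(a-b)\zeta g_ag_b=g_b\succeq0 .
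\]
\end{proof}

The third lemma averages over the row blocks. It starts from the standard expansion into a mean, which evolves separately along each eigenvector \cite{GR,St}, and martingale fluctuations. Generating functions have been used for such expansions in the study of stochastic gradient descent \cite{VKY}.

\begin{lemma}\label{lem:row}
Assume $\|H_A\|_2\leq a$ and $0\leq y\leq b$. Let $z_k=(I-P_k)z_{k-1}$ with $z_0$ deterministic, and put
\[
c_i=(u_i^Tz_0)^2,\qquad \xi_k=z_k-H_Az_{k-1},\qquad N_i=\sum_{k\geq1}E\big[(u_i^T\xi_k)^2\big]\zeta^k .
\]
Then
\[
\sum_kE\big[\K_k^y(z)\big]\zeta^k=\sum_ic_i\Phi(x_i,y)-\sum_i\Delta_{x_i}N_i .
\]
\end{lemma}

\begin{proof}
The $\xi_k$ are martingale differences, and
\[
u_i^Tz_k=x_i^ku_i^Tz_0+\sum_{\ell=1}^kx_i^{k-\ell}u_i^T\xi_\ell .
\]
All cross terms in a quadratic form of this sum have mean zero. Hence
\begin{equation}\label{eq:expand}
\sum_kE\big[\K_k^y(z)\big]\zeta^k=\sum_i\big(c_iK^0_{x_i}+N_iK_{x_i}\big),
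\end{equation}
and likewise $\sum_kE[(u_i^Tz_k)^2]\zeta^k=g_{x_i^2}(c_i+N_i)$. Because $I-P_k$ is an orthogonal projection with mean $H_A$, we have $E[\|\xi_k\|^2]=E[z_{k-1}^T(H_A-H_A^2)z_{k-1}]$. This means $\sum_iN_i=\sum_iJ_{x_i}(c_i+N_i)$, that is,
\begin{equation}\label{eq:balance}
\sum_i(1-J_{x_i})N_i=\sum_ic_iJ_{x_i}.
\end{equation}
Insert $K_x=(1-J_x)L_a-\Delta_x$ into \eqref{eq:expand} and apply \eqref{eq:balance}. The right-hand side becomes
\[
\sum_ic_i\big(K_{x_i}^0+J_{x_i}L_a\big)-\sum_i\Delta_{x_i}N_i .
\]

It remains to show that $K_x^0+J_xL_a=\Phi(x,y)$. Apply \eqref{eq:expand} and \eqref{eq:balance} in dimension one, with $z_0=1$, $P_k\in\{0,1\}$ and $\Pr(P_k=0)=x$. They give $\sum_kE[\K_k]\zeta^k=K_x^0+J_xL_x$.

This case can also be computed directly. Let $\tau$ be the first $k$ with $P_k=1$. Then $m_k=\K_k=1$ for $k<\tau$. Afterwards $z_k=0$ and $m_k=y^{k-\tau+1}$, so
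\[
\sum_{k\geq0}\K_{\tau-1+k}\zeta^k=g_b(1-\zeta\psi)=g_1(1-\zeta\pi_2).
\]
Thus $\sum_k\K_k\zeta^k=g_1(1-\zeta^\tau\pi_2)$. Since $E[\zeta^\tau]=(1-x)\zeta g_x$,
\begin{equation}\label{eq:scalar}
K_x^0+J_xL_x=g_1\big(1-(1-x)\zeta g_x\pi_2\big).
\end{equation}
Next, $(1-x)g_x-(1-a)g_a=(a-x)(1-\zeta)g_ag_x$ and $g_x-g_{x^2}=J_xg_x$ imply
\[
(1-x)g_x-\pi_1=(a-x)(1-\zeta)g_aJ_xg_x .
\]
Therefore \eqref{eq:Ldiff} gives
\[
J_x(L_a-L_x)=g_1\zeta\pi_2\big((1-x)g_x-\pi_1\big)+2\zeta\varphi\psi\omega g_b .
\]
Adding this to \eqref{eq:scalar} gives \eqref{eq:Phi}.
\end{proof}

\begin{lemma}\label{lem:est}
Let $0\leq x\leq a$ and $0\leq y\leq b$. Then $\Phi_k(x,y)\leq f_k+\rho^k/4$ for all $k$, and $\Phi_k(x,y)\leq f_k$ if $k(1-\rho)\geq1$.
\end{lemma}

\begin{proof}
Put $\nu=\min\{a,b\}$ and $w=xy/\rho\leq\min\{x,y\}$. By \eqref{eq:fgen} and \eqref{eq:Phi},
\begin{equation}\label{eq:diff}
\Phi-f=2\zeta\varphi\psi\omega g_b-\zeta g_\rho g_\nu\big((1-b)\varphi+(1-a)\psi+(1-\zeta)\varphi\psi\big).
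\end{equation}
If $G\succeq0$ converges at $\zeta=1/\rho$, then $Gg_\rho\preceq G(1/\rho)g_\rho$. The series $\varphi$, $\psi$ and $\omega$ converge there, because $x^2,y^2,xy,ay\leq\rho^2<\rho$. At that point,
\[
\zeta\varphi=\frac{a-x}{\rho-x^2}\leq\frac1{1+x},\qquad
\zeta\psi\leq\frac1{1+y},\qquad
\omega=xy\,\frac{y-xy}{\rho-xy}\,\frac{1-y}{\rho-ay}\leq w .
\]
For the first estimate we used $(a-x)(1+x)\leq a-x^2$, and the second is analogous. It follows that
\[
(1+w)\zeta\varphi g_\rho\preceq g_\rho,\qquad
(1+w)\zeta\psi g_\rho\preceq g_\rho,\qquad
\omega g_b\preceq wg_\rho .
\]
Let $\Gamma=\varphi\psi g_\nu\succeq0$. Substitution in \eqref{eq:diff} gives
\[
\Phi-f\preceq\zeta\Gamma g_\rho\big\{2w(1-\nu\zeta)-(1-\zeta)-(1+w)(2-\rho-\nu)\zeta\big\}.
\]
The expression in braces equals
\[
(2w-1)(1-\rho\zeta)-\big((1-w)(1-\nu)+3w(1-\rho)\big)\zeta .
\]
As $2w-1\leq w\leq1$, we arrive at
\begin{equation}\label{eq:key}
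\Phi-f\preceq w\zeta\Gamma-3w(1-\rho)\zeta^2\Gamma g_\rho .
\end{equation}
The first assertion now follows from
\[
w\zeta\Gamma\preceq w\zeta\varphi\psi g_\rho\preceq\frac{xy}{(1+x)(1+y)}\,g_\rho\preceq\tfrac14g_\rho .
\]
For the second, differentiate $\Gamma$ with respect to $\zeta$:
\[
\Gamma'=\Gamma\,(x^2g_{x^2}+y^2g_{y^2}+\nu g_\nu)\preceq3\rho\,\Gamma g_\rho .
\]
If $k(1-\rho)\geq1$, then $k\geq2$ and $\rho\leq(k-1)(1-\rho)$. Hence
\[
[\zeta^{k-1}]\Gamma\leq\frac{3\rho}{k-1}[\zeta^{k-2}](\Gamma g_\rho)\leq3(1-\rho)[\zeta^{k-2}](\Gamma g_\rho),
\]
and the coefficient of $\zeta^k$ on the right of \eqref{eq:key} is nonpositive.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let the consistent equation \eqref{eq:main} and its sampling rules have type $(a,b)$, and let $\rho=\max\{a,b\}$. For every $X^{(0)}$ and every $k\geq0$, the ARBK iterates satisfy
\begin{equation}\label{eq:new}
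E\big[\|X^{(k)}-X^*\|_F^2\big]\leq\sum_{i,j}\Phi_k(x_i,y_j)\,(u_i^TD_0v_j)^2\leq W_k\,\|X^{(0)}-X^*\|_F^2 .
\end{equation}
Moreover, $f_k\leq W_k\leq f_k+\frac14\rho^k\leq\frac54f_k$, and
\[
W_k=f_k=b^k+(1-b)\sum_{\ell=1}^ka^\ell b^{k-\ell}\qquad\mbox{for all }k\geq\frac1{1-\rho}.
\]
\end{theorem}

\begin{proof}
The subtracted sum in Lemma \ref{lem:col} is nonnegative. Apply Lemma \ref{lem:row} to each sequence $Zv_j$ with $y=y_j$. The subtracted series there is nonnegative by Lemma \ref{lem:comp}. This proves the first inequality in \eqref{eq:new}. The second holds because $\sum_{i,j}(u_i^TD_0v_j)^2=\|D_0\|_F^2$. The remaining statements follow from Lemma \ref{lem:est}, $\Phi_k(a,b)=f_k$ and \eqref{eq:fbounds}.
\end{proof}

The next theorem shows that $W_k$ cannot be lowered for any $a$, $b$ or $k$.

\begin{theorem}\label{thm:sharp}
Let $0<a,b<1$ and $k\geq0$.
\begin{itemize}
\item[\rm(i)] If $H_A=aI$ and $H_B=bI$, then $E[\|D_k\|_F^2]=f_k\|D_0\|_F^2$ for every $X^{(0)}$.
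\item[\rm(ii)] The supremum of $E[\|D_k\|_F^2]/\|D_0\|_F^2$ over all equations and sampling rules of type $(a,b)$, and all $D_0\neq0$, equals $W_k(a,b)$. It is the same for uniform sampling from pavings with blocks of equal size and with $\widehat\gamma\leq a$, $\widetilde\gamma\leq b$.
\item[\rm(iii)] We have $\sup_{a,b,k}W_k(a,b)=5/4$. Hence the constants $1/4$ and $5/4$ in Theorem \ref{thm:main} are optimal.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The subtracted terms in Lemmas \ref{lem:col} and \ref{lem:row} vanish, since $y_j=b$ and $\Delta_a=0$.

(ii) Every finitely supported law of nonzero orthogonal projections is the law of $P_1$ for some $A$: stack one block for each projection, whose rows are an orthonormal basis of its range. The same applies to $Q_1$ and $B$, and we may take $F=0$. So it suffices to construct the projections.

Fix $x\in[0,a]$ and $y\in[0,b]$, and let $e_0,\ldots,e_d$ be the standard basis of $\mathbb{R}^{d+1}$. Draw independently a uniform index $i\in\{1,\ldots,d\}$, a uniform sign, and $\delta\in\{0,1\}$ with mean $(1-a-x/d)/(1-1/d)$. This mean lies in $[0,1]$ for large $d$. Set
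\[
\eta=\sqrt{1-x}\,e_0\pm\sqrt{x}\,e_i,\qquad
P=\eta\eta^T+\delta\sum_{l\neq0,i}e_le_l^T .
\]
Then $P$ is an orthogonal projection and $H_A={\rm diag}(x,a,\ldots,a)$. Construct $Q$ in the same way from $y$ and $b$, and take $D_0=e_0e_0^T$. Then $Z_\ell=z_\ell e_0^T$, where $z_0=e_0$. The only subtracted terms in Lemmas \ref{lem:col} and \ref{lem:row} that can be nonzero are multiples of
\begin{equation}\label{eq:defects}
E\big[(e_0^T\xi_\ell)^2\big]\quad\mbox{and}\quad E\big[\|(D_\ell-M_\ell)e_0\|^2\big],\qquad \ell\leq k,
\end{equation}
with coefficients independent of $d$.

Let $i_\ell$ and $j_\ell$ be the indices drawn for $P_\ell$ and $Q_\ell$. With probability at least $1-k^2/d$, neither list $i_1,\ldots,i_k$ nor $j_1,\ldots,j_k$ has a repetition. We show that both random variables in \eqref{eq:defects} vanish on this event.

By induction, $z_{\ell-1}$ is supported on $\{0,i_1,\ldots,i_{\ell-1}\}$. Its coordinate $i_\ell$ is therefore zero, so $e_0^Tz_\ell=xe_0^Tz_{\ell-1}$ and $e_0^T\xi_\ell=0$. Similarly, only the columns $0,j_1,\ldots,j_{\ell-1}$ of $D_{\ell-1}$ can be nonzero. Since $Q_\ell e_0=(1-y)e_0\pm\sqrt{y(1-y)}\,e_{j_\ell}$, formula \eqref{eq:rec} gives
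\[
D_\ell e_0=yD_{\ell-1}e_0+(1-y)z_\ell .
\]
This is the recursion for $M_\ell e_0$, so $D_\ell e_0=M_\ell e_0$.

For every outcome we have $\|\xi_\ell\|\leq2$ and, by \eqref{eq:pyth}, $\|D_\ell\|_F^2\leq\ell+1$. Thus the expectations \eqref{eq:defects} are $O(1/d)$, and
\begin{equation}\label{eq:limit}
\lim_{d\to\infty}E\big[\|D_k\|_F^2\big]=\lim_{d\to\infty}E\big[\K_k^y(z)\big]=\Phi_k(x,y).
\end{equation}
Maximizing over $x$ and $y$ proves the first claim.

For the second claim, fix $d$. The mean square error at step $k$ is a polynomial in the sampling probabilities. Give a small additional weight to $P=I$, which makes $\|H_A\|_2<a$, and then approximate all probabilities by rationals. With an arbitrarily small change in the error, $P$ is now uniform on a list $\Pi_1,\ldots,\Pi_s$, possibly with repetitions, and still $\|H_A\|_2<a$. Replace $\Pi_i$ by
\[
\Pi_i\oplus\Pi_{i+1}\oplus\cdots\oplus\Pi_{i+s-1}\qquad(\mbox{indices modulo }s).
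\]
Treat $Q$ in the same way and pad $D_0$ with zeros. The error and the norms of $H_A$ and $H_B$ are unchanged, and the projections in each list have equal rank. Stacking orthonormal bases gives an $(s,1,1)$ paving with $A^TA=s(I-H_A)$. Hence $\widehat\gamma=\|H_A\|_2\leq a$, and likewise $\widetilde\gamma\leq b$.

(iii) Fix $x,y\in(0,1)$ and evaluate the polynomials $\Phi_k$ at $a=b=1$. There $\pi_1=\varphi$ and $\pi_2=\psi$, so $\Phi=g_1\big(1+\zeta\varphi\psi(2\omega-1)\big)$. The second factor converges absolutely at $\zeta=1$, whence
\[
\lim_{k\to\infty}\Phi_k(x,y)=1+\frac{1}{(1+x)(1+y)}\Big(\frac{2x(1-x)y^2}{1-xy}-1\Big).
\]
This tends to $5/4$ if first $y\to1$ and then $x\to1$. For fixed $x,y,k$, the value at $a=b=1$ is a limit of values with $a,b<1$. Thus $\sup W_k\geq5/4$. The reverse inequality and the optimality of the constants follow from Theorem \ref{thm:main} and $\rho^k\leq f_k\leq1$.
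\end{proof}

A particular equation may converge faster than the worst one of its type. For a single Kaczmarz iteration, Agaskar, Wang and Lu \cite{AWL} found the exact rate by passing to Kronecker squares. In our notation the two rates are
\[
r_A=\big\|E[(I-P_1)\otimes(I-P_1)]\big\|_2\leq a,\qquad
r_B=\big\|E[(I-Q_1)\otimes(I-Q_1)]\big\|_2\leq b .
\]
The coupled iteration has exactly the slower of them.

\begin{theorem}\label{thm:fixed}
Fix an equation and sampling rules of type $(a,b)$. Let $\varepsilon_k$ be the maximum of $E[\|D_k\|_F^2]$ over $\|D_0\|_F=1$, and let $r=\max\{r_A,r_B\}$. For $k\geq1$,
\[
\max\Big\{\frac{1-b}{n}\,r_A^k,\ \frac{(1-a)^2}{p}\,r_B^k\Big\}\leq\varepsilon_k\leq np(k+1)^2r^k .
\]
In particular, $\lim_{k\to\infty}\varepsilon_k^{1/k}=r$.
\end{theorem}

\begin{proof}
Let $S_k=(I-P_k)\cdots(I-P_1)$ and $R_{\ell,k}=(I-Q_\ell)\cdots(I-Q_k)$, with empty products equal to $I$. The matrix $E[S_k\otimes S_k]$ is the $k$th power of a symmetric matrix of norm $r_A$. Also $\|S_k\otimes S_k\|_2\leq\|S_k\|_F^2={\rm vec}(I)^T(S_k\otimes S_k){\rm vec}(I)$. The same reasoning applies to $R_{1,k}$, so
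\begin{equation}\label{eq:lift}
r_A^k\leq E\big[\|S_k\|_F^2\big]\leq nr_A^k,\qquad
r_B^k\leq E\big[\|R_{1,k}\|_F^2\big]\leq pr_B^k .
\end{equation}
By \eqref{eq:rec}, $D_k-Z_k=(D_{k-1}-Z_{k-1}+P_kZ_{k-1})(I-Q_k)$, and hence
\[
D_k=S_kD_0+\sum_{\ell=1}^kP_\ell S_{\ell-1}D_0R_{\ell,k}.
\]
Each of these $k+1$ terms has mean square norm at most $npr^k$. This proves the upper bound.

By \eqref{eq:pyth}, $E[\|D_k\|_F^2]\geq(1-b)E[\|S_kD_0\|_F^2]$. Averaging over $D_0=u_iv_1^T$, $1\leq i\leq n$, gives the first lower bound.

For the second, take $D_0=uv^T$ with unit eigenvectors $H_Au=xu$ and $H_Bv=yv$. Then $E[D_k\mid Q_1,Q_2,\ldots]=ud_k^T$, where $d_0=v$ and $d_k=(I-Q_k)d_{k-1}+x^kQ_kv$. Put $\mu_0=1$, $\mu_k=y\mu_{k-1}+(1-y)x^k$ and $\delta_k=\mu_{k-1}-x^k$. Induction gives
\[
d_k=\mu_kv+\sum_{\ell=1}^k\delta_\ell\chi_\ell,\qquad
\chi_\ell=R_{\ell+1,k}^T\big((1-y)I-Q_\ell\big)v .
\]
The vector $\chi_\ell$ has mean zero given $Q_{\ell+1},\ldots,Q_k$. Therefore
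\[
E\big[\|d_k\|^2\big]=\mu_k^2+\sum_{\ell=1}^k\delta_\ell^2E\big[\|\chi_\ell\|^2\big].
\]
This identity holds for every value of the parameter $x$ in the recursion. For $x=0$ we have $d_k=R_{1,k}^Tv$, $\mu_k=y^k$ and $\delta_\ell=y^{\ell-1}$. In general $\mu_k\geq y^k$, $\delta_1=1-x$ and $\delta_{\ell+1}=y\delta_\ell+x^\ell(1-x)$, so $\delta_\ell\geq(1-a)y^{\ell-1}$. By Jensen's inequality,
\[
\varepsilon_k\geq E\big[\|d_k\|^2\big]\geq(1-a)^2E\big[\|R_{1,k}^Tv\|^2\big].
\]
Average over $v=v_1,\ldots,v_p$ and use \eqref{eq:lift}.
\end{proof}

\begin{remark}\rm
Take $(a,b)=(\widehat\gamma,\widetilde\gamma)$. For $k\geq1/(1-\rho)$, Theorem \ref{thm:main} replaces the coefficient $\sigma_{\max}^2(B)/(t\alpha_B)$ in Theorem \ref{thm:old} by $\sigma_{\min}^2(B)/(t\beta_B)$. This is smaller by the factor $\kappa^2(B)\beta_B/\alpha_B$, and rank-deficient blocks ($\alpha_B=0$) are now allowed. For the CME-RK method, the corresponding coefficient in \cite[Theorem 2.1]{XBL} is reduced by the factor $\kappa^2(B)$.

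The first bound in \eqref{eq:new} implies Theorem \ref{thm:old} at every $k$. Indeed, drop the negative term in \eqref{eq:K}, and use $E[\|z_\ell\|^2]\leq a^\ell$ in \eqref{eq:limit}. This gives
\[
\Phi_k(x,y)\leq b^k+(1-y)\sum_{\ell=1}^ka^\ell b^{k-\ell},
\]
and $1-y_j\leq\|E[Q_1]\|_2\leq c$.
\end{remark}

\begin{remark}\rm
In \cite{WZT}, ARBK is compared with GRBK after the prefactor has been omitted. The comparison can now be made without that simplification. With the same sampling rules, the GRBK error obeys $D_k=D_{k-1}-P_kD_{k-1}Q_k$, so a step lowers $\|D_{k-1}\|_F^2$ by $\|P_kD_{k-1}Q_k\|_F^2$. Its worst-case ratio over type $(a,b)$ is therefore $(1-(1-a)(1-b))^k$, attained when $H_A=aI$ and $H_B=bI$.

Consider two independent sequences of $k$ Bernoulli trials with success probabilities $1-a$ and $1-b$. The GRBK value is the probability that they never succeed simultaneously. The value $f_k$ is the probability that the second never succeeds at or after a success of the first, which is strictly smaller for $k\geq2$. Hence ARBK has a strictly smaller worst-case error than GRBK for every $k\geq1/(1-\rho)$.
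\end{remark}

\section{Numerical examples}\label{sec:ex}
The values in this section come from evaluating the formulas above, not from simulation. Both examples sample single rows and columns of unit norm uniformly, so ARBK and CME-RK coincide.

\begin{example}\rm
Let $A$ and $B$ be orthogonal matrices of order $n\geq2$. Then $H_A=H_B=(1-1/n)I$. By Theorem \ref{thm:sharp}(i), the relative mean square error is exactly $(1+k/n)(1-1/n)^k$ for every initial error. So the factor linear in $k$ that appears when $a=b$ is a property of the method.
\end{example}

\begin{example}\label{ex:ill}\rm
For $0<\epsilon<1/2$, let
\[
A=B^T=\begin{bmatrix}\sqrt{1-\epsilon}&\sqrt\epsilon\\ \sqrt{1-\epsilon}&-\sqrt\epsilon\end{bmatrix}.
\]
Here $\widehat\gamma=\widetilde\gamma=c=1-\epsilon$. Theorem \ref{thm:old} gives $(1+k(1-\epsilon))(1-\epsilon)^k$, whereas Theorem \ref{thm:main} gives $(1+k\epsilon)(1-\epsilon)^k$ for $k\geq1/\epsilon$. Table \ref{tab} lists both bounds. Their ratio is unbounded as $\epsilon\to0$.
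\end{example}

\begin{table}[!ht]
\caption{Bounds on the relative mean square error in Example \ref{ex:ill} with $\epsilon=10^{-4}$.}\label{tab}
\centering
\begin{tabular}{|c|cccc|}
\hline
$k$&$10^4$&$5\times10^4$&$10^5$&$2\times10^5$\\
\hline
Theorem \ref{thm:old}&$3.68\times10^{3}$&$3.37\times10^{2}$&$4.54$&$4.12\times10^{-4}$\\
Theorem \ref{thm:main}&$7.36\times10^{-1}$&$4.04\times10^{-2}$&$4.99\times10^{-4}$&$4.32\times10^{-8}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}
Given the one-step factors of its two subproblems, the worst-case mean square error of the ARBK method is exactly $W_k(a,b)$ times the initial squared error. No further condition number enters. From step $1/(1-\rho)$ onward, $W_k$ is the tail probability of a sum of two geometric variables, and before that it exceeds this probability by at most the sharp factor $5/4$. On a fixed equation, the exponential rate is that of the slower of the two Kaczmarz iterations.

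The analysis relies on consistency, independent sampling and the initialization $Y^{(0)}=X^{(0)}B$. Its extension to inconsistent equations and greedy selection remains open, as does the exact worst case during the initial phase when the dimensions are prescribed.

\end{document}
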